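# Optimal spectral bounds on the ε-entropy of smooth kernel classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a Mercer kernel on $[0,1]^n$ whose reproducing kernel Hilbert space (RKHS) consists of functions of Hölder smoothness $s$. We determine how large the $\varepsilon$-entropy of its unit ball can be in $L_p$, $2<p\le\infty$, once the eigenvalues are prescribed. Our upper bound needs no information on the eigenfunctions. For every possible spectrum, a single kernel attains it at all scales, up to a constant factor in $\varepsilon$ and a factor arbitrarily close to $1$ in the entropy.

We also solve the problem, up to constants, in the supremum norm under Takhanov's condition on the eigenfunctions. For singular values $k^{-\gamma}$ with $\gamma>\frac12+\frac sn$, his bound $\varepsilon^{-1/\gamma}\log\frac1\varepsilon$ can be lowered to $\varepsilon^{-1/\gamma}(\log\frac1\varepsilon)^{1/(2\gamma)}$ and no further, even if the eigenfunctions are uniformly bounded.

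## 1 Introduction and main results

Error bounds for kernel methods usually involve either the eigenvalues of the kernel or the covering numbers of a ball of its RKHS. In $L_2$ the two carry the same information. In the supremum norm they do not, and the spectral upper bounds of Takhanov [1] for $p>2$ need additional input about the eigenfunctions. We find the best bounds of this type for smooth kernels on a cube, both with and without such input.

### 1.1 ε-entropy of smooth kernel classes

Let $\Omega=[0,1]^n$ carry the Lebesgue measure, and let $K$ be a continuous Mercer kernel of infinite rank on $\Omega$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its eigenvalues, $\phi_k$ the orthonormal eigenfunctions, and $\sigma_k=\sqrt{\lambda_k}$. The unit ball of the RKHS $\mathcal H_K$ and its tail parts are
$$B=B^{(1)},\qquad B^{(N)}=\Big\{\sum_{k\ge N}\sigma_k\xi_k\phi_k\ \Big|\ \sum_k\xi_k^2\le1\Big\}.$$
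We write $\mathcal H(\varepsilon,S,X)$ for the logarithm of the least number of $\varepsilon$-balls of $X$ that cover $S$. As in [1], put
$$\mathcal E(\varepsilon,\{a_N\})=\sum_{N\ge1}\log_+\frac{a_N}{\varepsilon}.$$
Estimates for ellipsoids [1, 2] give, with a universal $c>0$,
$$\mathcal E(\varepsilon,\{\sigma_N\})\le\mathcal H(\varepsilon,B,L_2)\le\mathcal E(c\varepsilon,\{\sigma_N\}).\tag{1}$$

**Definition 1.** Let $s>0$. The kernel $K$ is *$(s,A)$-smooth* if every $f\in B$ satisfies $|f|\le A$ and, on each axis-parallel cube $Q\subseteq\Omega$ of side $r$, differs by at most $Ar^s$ from a polynomial of degree at most $\lfloor s\rfloor$.

Thus $B$ is bounded in the Hölder–Zygmund space of order $s$. For $s<1$ this is equivalent to the hypothesis $\|K(x,\cdot)-K(y,\cdot)\|_{\mathcal H_K}\le C|x-y|^s$ used in [1], and for $s=1$ it follows from that hypothesis. For integer $s$ it holds if $K\in C^{2s}$.

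Put $\gamma_0=\frac12+\frac sn$. Smoothness forces $\sigma_k\le Ck^{-\gamma_0}$ (see Section 3). We call a positive non-increasing sequence *admissible* if $\sigma_k\le k^{-\gamma_0}$. Up to scaling, every possible spectrum is admissible.

The eigenfunction condition of [1], for our ordering of the eigenvalues, is
$$\sum_{k\le N}\phi_k(x)^2\le\varkappa N\qquad\text{for all }x\in\Omega,\ N\in\mathbb N.\tag{K}$$

Earlier spectral bounds in the supremum norm assume bounded eigenfunctions [3] or an embedding of an interpolation space [4], or use the spectrum of a derivative of the kernel [5]. Smoothness alone gives the order $\varepsilon^{-1/\gamma_0}$; see [6, 7] and, in dual form, [8]. The closest work is [1], where the input for $p>2$ is the remainder of the Mercer series. That remainder is estimated from (K) in [1] and from smoothness in [9].

**Notations.** Hilbert space norms and inner products (by default those of $\mathcal H_K$) carry no subscript, and $\|\cdot\|_p$ is the $L_p$-norm. Positive constants $c,C$ may change from line to line and depend only on $n,s,p,A,\varkappa$. The constant $A_0$ depends only on $n,s$. The relations $\ll$ and $\asymp$ hold up to constants, for small $\varepsilon$ or large indices.

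### 1.2 Main results

Define
$$\rho=\frac12-\frac1p,\qquad\theta_p=\frac{s+n/p}{s+n/2},\qquad w_k=\sigma_k^{\theta_p},$$
and, for $p>2$,
$$\delta_N=\sup_{k\ge N}\ w_k\,\min\Big\{1,\frac{\log(ek/N)}{N}\Big\}^{\rho}.$$

**Theorem 1.** *Let $2<p\le\infty$ and $0<\eta<1$. There is a constant $C_\eta$, depending on $\eta,n,s,p,A$, with the following properties.*

*(a) Every $(s,A)$-smooth kernel satisfies, for all $\varepsilon>0$,*
$$\mathcal H(\varepsilon,B,L_p)\le(1+\eta)\,\mathcal E(\varepsilon/C_\eta,\{\delta_N\}).$$

*(b) Every admissible sequence is the sequence of singular values of an $(s,A_0)$-smooth kernel, independent of $p$ and $\eta$, such that for all $\varepsilon>0$,*
$$\mathcal H(\varepsilon,B,L_p)\ge(1-\eta)\,\mathcal E(C_\eta\varepsilon,\{\delta_N\}).$$

Under (K) the answer is given by a different sequence:
$$\tau_N^2=\sum_{k\ge1}\min\{\lambda_k,\lambda_N\},\qquad q_N=\log\Big(e+\frac{N^{-s/n}}{\tau_N}\Big),\qquad\hat\delta_N=\tau_N\min\Big\{1,\frac{q_N}{N}\Big\}^{1/2}.$$

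**Theorem 2.** *(a) Every $(s,A)$-smooth kernel with property (K) satisfies, for all $\varepsilon>0$,*
$$\mathcal H(\varepsilon,B,L_\infty)\le C\,\mathcal E(\varepsilon/C,\{\hat\delta_N\}).$$

*(b) Every admissible sequence is the sequence of singular values of an $(s,A_0)$-smooth kernel with $\sup_k\|\phi_k\|_\infty\le\sqrt2$ such that, for all $\varepsilon>0$,*
$$\mathcal H(\varepsilon,B,L_\infty)\ge c\,\mathcal E(C\varepsilon,\{\hat\delta_N\}).$$

Neither theorem assumes any regularity of the spectrum. To state the consequences for standard decay rates, let
$$\beta_p=\gamma\theta_p+\rho=\gamma-\Big(\frac12-\frac1p\Big)\Big(\frac{\gamma}{\gamma_0}-1\Big).$$

**Corollary 1.** *Let $K$ be $(s,A)$-smooth.*

1. *If $\sigma_k\asymp k^{-\gamma}$ with $\gamma\ge\gamma_0$, then $\mathcal H(\varepsilon,B,L_p)\ll\varepsilon^{-1/\beta_p}$ for $2\le p\le\infty$, and $\mathcal H(\varepsilon,B,L_p)\gg\varepsilon^{-1/\beta_p}$ for $1\le p\le2$.*
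2. *If in addition $\gamma>\gamma_0$ and (K) holds, then $\mathcal H(\varepsilon,B,L_\infty)\ll\varepsilon^{-1/\gamma}(\log\frac1\varepsilon)^{1/(2\gamma)}$.*
3. *If $\sigma_k\asymp e^{-\gamma k^r}$ with $\gamma,r>0$, and $p>2$, then $\mathcal H(\varepsilon,B,L_p)\le(\theta_p^{-1/r}+o(1))\,\mathcal E(\varepsilon,\{\sigma_N\})$.*

*Each bound, including the constant in part 3, is attained by a kernel of smoothness $s$ that has the same spectrum and satisfies the hypotheses of that part.*

The table compares the bounds for $\sigma_k\asymp k^{-\gamma}$, $\gamma>\gamma_0$. In its first row, [1] is combined with the remainder estimate of [9] for $K\in C^{2s}$, $s\in\mathbb N$.

| Bound | From [1] | Optimal for smoothness $s$ |
|---|---|---|
| Upper, $p=\infty$ | $\varepsilon^{-1/(\beta_\infty-\theta_\infty/4)}\log\frac1\varepsilon$ | $\varepsilon^{-1/\beta_\infty}$ |
| Upper, $p=\infty$, under (K) | $\varepsilon^{-1/\gamma}\log\frac1\varepsilon$ | $\varepsilon^{-1/\gamma}(\log\frac1\varepsilon)^{1/(2\gamma)}$ |
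| Lower, $1\le p<2$ | $\varepsilon^{-1/(2\gamma)}$ | $\varepsilon^{-1/\beta_p}$, where $\beta_p<2\gamma-\frac12$ |

**Remark 1.** For $p<2$ we treat only power decay, and the weaker lower bound of [1] does not require smoothness. The proof of Theorem 1(b) passes through a diagonal operator $\ell_2\to\ell_p$; see [10] for earlier estimates of such operators under regularity assumptions.

**Overview of the proof.** Following [1], we split $B$ into a finite-dimensional main part and a tail. Section 2 repeats the splitting at every scale, which reduces the upper bounds to covering $B^{(N)}$ by $e^{CN}$ balls.

In Section 3 we group eigenvalues by size and expand functions over the dyadic cubes. This gives sums along the branches of a tree. Estimating each level separately can lose a factor $\log N$, and for general convex hulls such a loss is real [11]. Lifshits and Linde [12], developing an idea of Lifshits, remove it by a decomposition into heavy and light vertices when the coefficient functionals are orthonormal. Our functionals satisfy only a Bessel inequality with a large constant $L$, and a loss of $\sqrt L$ would make our series diverge. The key step, Lemma 3, loses only a power of $\log L$.

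The extremal kernels are built from wavelets in Section 5 and from random frequencies in Section 6.

## 2 Covering the main part of $B$

The next lemma is a form of the classical argument that passes from widths to entropy.

**Lemma 1.** *Let $1\le p\le\infty$ and $d_N\downarrow0$. Suppose that $\mathcal H(d_N,B^{(N)},L_p)\le aN$ for all $N$. Then for each $\eta>0$ there is $C'=C'(a,\eta)$ such that*
$$\mathcal H(\varepsilon,B,L_p)\le(1+\eta)\,\mathcal E(\varepsilon/C',\{d_N\})\qquad\text{for all }\varepsilon>0.$$

*Proof.* For $f\in B$, the segment $[-f,f]$ is covered by at most $e^a$ balls of radius $d_1$, so $\|f\|_p\le e^ad_1$. After multiplying all $d_N$ by $e^a$, we may assume that $\|f\|_p\le d_1$ on $B$. Put $M(t)=\#\{N\mid d_N>t\}$, so that
$$\mathcal E(\varepsilon,\{d_N\})=\int_\varepsilon^\infty M(t)\,\frac{dt}t.\tag{2}$$

Let $T\ge2$, $r>0$ and $M=M(r/2)$. We claim that the part of $B$ in any ball of radius $Tr$ is covered by $(11e^{2a}T)^M$ balls of radius $r$. This is clear if $M=0$. Otherwise the hypothesis for $N=M+1$ places $B$ within $r/2$ of at most $e^{2aM}$ translates of $\operatorname{span}\{\phi_1,\dots,\phi_M\}$. The relevant part of each translate has diameter at most $(2T+1)r$. By volume comparison it has an $r/2$-net of at most $(8T+5)^M\le(11T)^M$ points. The claim follows.

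Applying it with $r=T^j\varepsilon$, from large $j$ down to $j=0$, and using (2), we get
$$\mathcal H(\varepsilon,B,L_p)\le(\log T+2a+3)\sum_{j\ge0}M\Big(\frac{T^j\varepsilon}2\Big)\le\Big(1+\frac{2a+3}{\log T}\Big)\mathcal E\Big(\frac{\varepsilon}{2T},\{d_N\}\Big).$$
Now take $T$ large. ∎

## 3 Covering the tail part of $B$

We begin by combining Šidák's inequality [13] with the Gaussian shift argument of [14]. Šidák's inequality says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**Lemma 2.** *Let $v_\alpha$ be finitely many vectors in a Hilbert space, and let $t_\alpha\ge1$ and $m>0$. The unit ball can be partitioned into at most $\exp(m+2\sum_\alpha e^{-t_\alpha})$ cells such that, for $f,f'$ in one cell,*
$$|\langle f-f',v_\alpha\rangle|\le4\|v_\alpha\|\sqrt{t_\alpha/m}\qquad\text{for all }\alpha.$$

*Proof.* We may work in the span of the $v_\alpha$. Let $\mathbb P$ be the Gaussian measure with density proportional to $e^{-m\|f\|^2}$, and let
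$$U=\{f\mid|\langle f,v_\alpha\rangle|\le\|v_\alpha\|\sqrt{t_\alpha/m}\text{ for all }\alpha\}.$$
Then $\mathbb P(U)\ge\prod_\alpha(1-e^{-t_\alpha})\ge\exp(-2\sum_\alpha e^{-t_\alpha})$. Since $U$ is symmetric, $\mathbb P(f+U)\ge e^{-m}\mathbb P(U)$ for $\|f\|\le1$. This bounds the size of a maximal disjoint family of translates $f_i+U$ with $\|f_i\|\le1$. The sets $f_i+2U$ cover the unit ball. ∎

Consider a forest with finite levels $\mathcal T_0,\mathcal T_1,\dots$, in which each vertex of $\mathcal T_{i+1}$ has one parent in $\mathcal T_i$. Write $i(Q)$ for the level of a vertex $Q$. Given $b\in(0,1)$ and vectors $v_Q$ in a Hilbert space, define
$$\|f\|_*=\sup\sum_{i\ge0}b^i|\langle f,v_{Q_i}\rangle|,$$
where the supremum is over all branches $Q_0,Q_1,\dots$

**Lemma 3.** *Let $L,m,\ell\ge1$, and put $\ell_i=\ell b^{-2i}$, $\zeta=\sqrt{\ell/m}$ and $\Lambda=\log(eL)$. Suppose that*
$$\|v_Q\|\le1,\qquad\sum_Q\langle f,v_Q\rangle^2\le L\|f\|^2\ \text{ for all }f,\qquad\sum_{Q\in\mathcal T_i}\|v_Q\|^2\le Lme^{\ell_i}\ \text{ if }\ell_i<m.$$
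*Then the unit ball can be partitioned into at most $e^{Cm\Lambda}$ cells of $\|\cdot\|_*$-diameter at most $C\zeta\Lambda^{3/2}$, where $C$ depends only on $b$.*

*Proof.* Levels with $\ell_i\ge m$ have $b^i\le\zeta$, so they add at most $C\zeta$ to any diameter. We delete them, which leaves a finite forest.

*Step 1: a Gaussian partition.* Apply Lemma 2 to the nonzero $v_Q$ with $t_Q=2\ell_{i(Q)}+\log(L/\|v_Q\|^2)$. Then $\sum_Qe^{-t_Q}\le m\sum_ie^{-\ell_i}\le Cm$, so there are at most $e^{Cm}$ cells. We have $x\log(L/x)\le\Lambda$ on $(0,1]$ and $m^{-1/2}\le\zeta$. Hence, for $f,f'$ in one cell,
$$b^i|\langle f-f',v_Q\rangle|\le C\zeta\big(\|v_Q\|+b^i\sqrt\Lambda\big),\qquad Q\in\mathcal T_i.\tag{3}$$
Call $Q\in\mathcal T_i$ *large* if $\|v_Q\|>b^i$. Level $i$ has at most $Lme^{\ell_i}b^{-2i}\le Lme^{2\ell_i}$ large vertices.

*Step 2: coding the heavy vertices.* Let $\|f\|\le1$. Call $Q$ *heavy* for $f$ if the sum of $\langle f,v_{Q'}\rangle^2$ over $Q$ and its descendants exceeds $L\ell_{i(Q)}/m$. Ancestors of heavy vertices are heavy. The heavy vertices without heavy children have disjoint subtrees, so their values $\ell_{i(Q)}$ sum to at most $m$. Summing geometric series along the paths to these vertices gives
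$$\sum_{Q\text{ heavy}}\ell_{i(Q)}\le\frac m{1-b^2}.$$

The *code* of $f$ consists of the set $S$ of large heavy vertices and the integers $z_Q$, $Q\in S$, obtained by rounding $\langle f,v_Q\rangle/\zeta$ toward zero. Since $\sum z_Q^2\le L/\zeta^2\le Lm$, every code satisfies
$$V(S,z):=\sum_{Q\in S}\Big(3\Lambda\ell_{i(Q)}+\frac{z_Q^2}L\Big)\le Cm\Lambda.$$
Now sum over all sets $S$ of large vertices and all $z\in\mathbb Z^S$. Using $\sum_{z\in\mathbb Z}e^{-z^2/L}\le3\sqrt L$ and $e^{-3\Lambda\ell_i}\le L^{-3}e^{-3\ell_i}$, we find
$$\sum_{S,z}e^{-V(S,z)}\le\prod_{Q\text{ large}}\big(1+3L^{-5/2}e^{-3\ell_{i(Q)}}\big)\le\exp\Big(3m\sum_ie^{-\ell_i}\Big)\le e^{Cm}.$$
So at most $e^{Cm\Lambda}$ codes occur. Refine the partition of Step 1 according to the code.

*Step 3: diameters.* Let $f,f'$ lie in one cell of the refined partition, and fix a branch. By (3), its vertices that are not large contribute at most $C\zeta\sqrt\Lambda$. Its vertices in $S$ contribute at most $2\zeta\sum_ib^i$.

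If other vertices remain, let the first of them have level $i_*$. It is large and outside $S$, so it is heavy for neither $f$ nor $f'$. Therefore $|\langle f-f',v_{Q_i}\rangle|\le2\sqrt L\,\zeta b^{-i_*}$ for all $i\ge i_*$. Combining this with (3), these levels contribute at most
$$C\zeta\sum_{j\ge0}\min\{\sqrt\Lambda,\sqrt L\,b^j\}\le C\zeta\Lambda^{3/2}.\qquad∎$$

**Expansion over dyadic cubes.** Let $K$ be $(s,A)$-smooth. For $j\ge0$, let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ in $\Omega$, and let $Q_j(x)$ be the one containing $x$. Let $E_j$ be the orthogonal projection of $L_2$ onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each of these cubes. Put $\Delta_j=E_j-E_{j-1}$, with $E_{-1}=0$.

The $E_j$ act separately on each cube, reproduce these polynomials, and are uniformly bounded on $L_\infty$. Hence
$$\|f-E_jf\|_\infty+\|\Delta_jf\|_\infty\le C2^{-js}\|f\|,\qquad\|\Delta_jf\|_2\le\|f\|_2.\tag{4}$$
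In particular $\sum_k\lambda_k(\phi_k-E_j\phi_k)^2\le C2^{-2js}$ pointwise. So the embedding $\mathcal H_K\to L_2$ is within Hilbert–Schmidt distance $C2^{-js}$ of an operator of rank at most $C2^{jn}$. This gives the known estimate $\sigma_k\le Ck^{-\gamma_0}$.

Fix $J$ interior points of $\Omega$ whose values determine a polynomial of degree at most $\lfloor s\rfloor$. Let $x_{Q,\alpha}$, $1\le\alpha\le J$, be their rescaled copies in $Q\in\mathcal D_j$. Define $u_{Q,\alpha}\in\mathcal H_K$ by
$$\langle f,u_{Q,\alpha}\rangle=c\,2^{js}\Delta_jf(x_{Q,\alpha}),$$
and put $\mu_j=2^{-j(s+n/2)}$ for $j\in\mathbb Z$. If $c$ is small enough, (4) and the equivalence of norms on polynomials give
$$\|u_{Q,\alpha}\|\le1,\qquad\sum_{Q\in\mathcal D_j}\langle f,u_{Q,\alpha}\rangle^2\le\mu_j^{-2}\|f\|_2^2,\tag{5}$$
$$|f(x)|\le C\sum_\alpha\sum_j2^{-js}|\langle f,u_{Q_j(x),\alpha}\rangle|\quad\text{a.e.}\tag{6}$$
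For $j<0$, let $\mathcal D_j$ consist of one copy of $\Omega$, with $u_{Q,\alpha}=0$.

**Theorem 3.** *If $K$ is $(s,A)$-smooth and $2<p\le\infty$, then $\mathcal H(C\delta_N,B^{(N)},L_p)\le CN$ for every $N$.*

*Proof.* *Step 1: the forests.* Choose $j_0\in\mathbb Z$ with $\mu_{j_0+1}<\sigma_N\le\mu_{j_0}$. For $i\ge0$ let
$$I_i=\{k\ge N\mid\mu_{j_0+i+1}<\sigma_k\le\mu_{j_0+i}\},$$
and let $P_i$ be the orthogonal projection of $\mathcal H_K$ onto $\operatorname{span}\{\phi_k\mid k\in I_i\}$.

Fix $h\in\mathbb Z$ and $\alpha$. Take the forest $\mathcal T_i=\mathcal D_{j_0+h+i}$, and put
$$v_Q=\frac{P_iu_{Q,\alpha}}{\min\{1,\mu_{-h}\}}\quad(Q\in\mathcal T_i),\qquad L_h=\max\{1,\mu_{-h}^2\}.$$
Applying (5) to $P_if$ gives $\sum_{Q\in\mathcal T_i}\langle f,P_iu_{Q,\alpha}\rangle^2\le\mu_{-h}^2\|P_if\|^2$. It follows that
$$\|v_Q\|\le1,\qquad\sum_Q\langle f,v_Q\rangle^2\le L_h\|f\|^2,\qquad\sum_{Q\in\mathcal T_i}\|v_Q\|^2\le L_h|I_i|.\tag{7}$$
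Define $b$ by $b^{2\rho}=2^{-(s+n/p)}$, and let $\|\cdot\|_{h,\alpha}$ be the seminorm $\|\cdot\|_*$ of this forest.

*Step 2: comparison with $L_p$.* We claim that
$$\|f\|_p\le Cw_N\sum_\alpha\sum_{h\in\mathbb Z}2^{-c|h|}\|f\|_{h,\alpha}^{2\rho}\qquad\text{for }f\in2B^{(N)}.\tag{8}$$
Put $y_i(x)=2^{-is}|\langle f,v_{Q_{j_0+h+i}(x)}\rangle|$ and $F=F_{h,\alpha}=\sum_iy_i$. Since $f=\sum_iP_if$, (6) gives
$$|f|\le C\sum_{\alpha,h}2^{-(j_0+h)s}\min\{1,\mu_{-h}\}F_{h,\alpha}.\tag{9}$$
Let us show that
$$\|F\|_p\le C\,2^{-(j_0+h)n/p}L_h^{1/p}\|f\|_{h,\alpha}^{2\rho}.\tag{10}$$
For $p=\infty$ we have $b=2^{-s}$, and (10) is immediate.

For finite $p$ we have $b<2^{-s}$. So $y_i\le Y_i:=\|f\|_{h,\alpha}(2^{-s}/b)^i$, and the $Y_i$ increase geometrically. At a point where $F>0$, the indices with $Y_i\le cF$ contribute at most $F/2$ if $c$ is small. The Cauchy–Schwarz inequality for the other indices yields
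$$\frac{F^2}4\le\sum_iY_i^{p-2}y_i^2\cdot\sum_{Y_i>cF}Y_i^{2-p}\le CF^{2-p}\sum_iY_i^{p-2}y_i^2.$$
Thus $F^p\le C\sum_iY_i^{p-2}y_i^2$. Moreover $Y_i^{p-2}2^{-2is}=2^{in}\|f\|_{h,\alpha}^{p-2}$. Integration gives
$$\|F\|_p^p\le C\,2^{-(j_0+h)n}\|f\|_{h,\alpha}^{p-2}\sum_Q\langle f,v_Q\rangle^2,$$
and (10) follows from (7).

Insert (10) into (9). We have $2^{-j_0(s+n/p)}\le Cw_N$. The factor depending on $h$ equals $2^{-2\rho sh}$ for $h\ge0$ and $2^{-n\rho|h|}$ for $h<0$. This proves (8).

*Step 3: the partition.* Let $\chi=(\delta_N/w_N)^{1/\rho}\ge1/N$, and put $\ell=N\chi b^{-2}$ and $\ell_i=\ell b^{-2i}$. For $k\in I_i$ we have $w_k\ge w_Nb^{2\rho(i+1)}$. The definition of $\delta_N$ therefore gives
$$\min\{1,\log(ek/N)/N\}\le\ell_i/N.$$
Hence $|I_i|\le Ne^{\ell_i}$ whenever $\ell_i<N$.

Put $\Theta=(1+|h|)^3$. If $\Theta\le N$, then by (7) Lemma 3 applies with $m=N/\Theta$ and $L=\Theta L_h$. Here $\Lambda\le C(1+|h|)$. We obtain at most $\exp(CN(1+|h|)^{-2})$ cells of $\|\cdot\|_{h,\alpha}$-diameter at most $C\sqrt\chi\,(1+|h|)^3$. If $\Theta>N$, then $\chi\Theta>1$, and the trivial partition satisfies the same bounds.

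The common refinement over all $h$ and $\alpha$ has at most $e^{CN}$ cells. By (8), each cell meets $B^{(N)}$ in a set of $L_p$-diameter at most $Cw_N\chi^\rho=C\delta_N$. ∎

When the diagonal of the kernel is known to be small, Lemma 2 suffices. Estimates of the following kind are familiar from the entropy of convex hulls [7].

**Lemma 4.** *Let $K$ be $(s,A)$-smooth with $K(x,x)\le\tau^2$. Let $m>0$ and $q=\log(e+m^{-s/n}/\tau)$. Then*
$$\mathcal H\big(C\tau\min\{1,q/m\}^{1/2},B,L_\infty\big)\le Cm.$$

*Proof.* Since $\|f\|_\infty\le\tau$ on $B$, we may assume that $m>q\ge1$. Let $j_0\ge0$ be minimal with $2^{-j_0s}\le\tau$. Then $2^{j_0n}\le2^nme^{qn/s}$.

By (4), for a large fixed $I$, every $f\in B$ is uniformly within $\tau/\sqrt m$ of $E_{j_0}f+\sum_{i=1}^I\Delta_{j_0+i}f$. Number these terms by $i=0,\dots,I$. Term $i$ is controlled by its values at the points $x_{Q,\alpha}$, $Q\in\mathcal D_{j_0+i}$. These are $J2^{(j_0+i)n}$ functionals of norm at most $C\tau2^{-is}$.

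Apply Lemma 2 to all of them, with $t=(1+n/s)q+ni$ for term $i$. Then $\sum e^{-t}\le Cm$, and the cells have $L_\infty$-diameter at most $C\tau\sum_i2^{-is}\sqrt{(q+i)/m}\le C\tau\sqrt{q/m}$. ∎

## 4 Proof of the upper bounds

*Proof of Theorem 1(a).* The sequence $\delta_N$ is non-increasing and tends to zero. Combine Theorem 3 with Lemma 1. ∎

*Proof of Theorem 2(a).* As in [1], summation by parts and (K) give
$$\sum_{k\ge N}\lambda_k\phi_k^2\le\sum_{j\ge N}(\lambda_j-\lambda_{j+1})\sum_{k\le j}\phi_k^2\le\varkappa\tau_N^2.$$
Apply Lemma 4 with $m=N$ to the kernel whose unit ball is $B^{(N)}$. This yields $\mathcal H(C\hat\delta_N,B^{(N)},L_\infty)\le CN$. We have $\hat\delta_N\downarrow0$, because $\tau_N\downarrow0$ and $\tau^2\log(e+a/\tau)$ increases in both $\tau$ and $a$. Lemma 1 finishes the proof. ∎

## 5 Lower bounds based on wavelets

Put $\bar s=\lfloor s\rfloor+1$. Both constructions use the following standard criterion. A function $f=\sum_{j\ge0}f_j$ satisfies the conditions of Definition 1 if
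$$\|f_j\|_\infty\le C2^{-js},\qquad\|\partial^\nu f_j\|_\infty\le C2^{j(\bar s-s)}\quad\text{for }|\nu|=\bar s.\tag{11}$$
Indeed, on a cube of side $r$, replace $f_j$ by its Taylor polynomial if $2^jr\le1$, and by zero otherwise. The errors sum to at most $Cr^s$.

We also need the following theorem.

**Proposition 1** (Schütt [15])**.** *For $2<p\le\infty$ and $1\le N\le k$, the Euclidean unit ball of $\mathbb R^k$ cannot be covered by $2^{N-1}$ balls of $\ell_p^k$ of radius $c\min\{1,\log(ek/N)/N\}^\rho$.*

*Proof of Theorem 1(b).* A tensor power of a Daubechies wavelet [16] gives a compactly supported $\psi\in C^{\bar s}(\mathbb R^n)$ such that the functions $2^{jn/2}\psi(2^jx-z)$, $j\in\mathbb Z$, $z\in\mathbb Z^n$, are orthonormal. Choose $j_*$ so that, for every $j\ge0$, at least $2^{(j+1)n}$ functions of level $j+j_*$ are supported in $\Omega$.

Define $j(k)\ge0$ by $\mu_{j(k)+1}<\sigma_k\le\mu_{j(k)}$. Admissibility gives $k<2^{(j(k)+1)n}$. So we can choose distinct wavelets $\phi_k$ of level $j(k)+j_*$ supported in $\Omega$. Set
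$$K(x,y)=\sum_k\sigma_k^2\phi_k(x)\phi_k(y).$$
Supports within one level have bounded overlap, and $\sigma_k\|\phi_k\|_\infty\le C2^{-j(k)s}$. Hence the series converges uniformly, and the parts $f_j=\sum_{j(k)=j}\sigma_k\xi_k\phi_k$ of any $f\in B$ satisfy (11). Thus $K$ is $(s,A_0)$-smooth and has the required spectrum.

The map $f\mapsto(2^{j(k)n/2}\int f\phi_k)_k$ is bounded from $L_\infty$ to $\ell_\infty$, and from $L_2$ to $\ell_2$ with weights $2^{-j(k)n}$. The ratio $w_k/\sigma_k$ is comparable to $2^{j(k)n\rho}$, so the Riesz–Thorin theorem gives
$$\Big\|\Big(\frac{w_k}{\sigma_k}\int f\phi_k\Big)_k\Big\|_{\ell_p}\le C\|f\|_p,\qquad2\le p\le\infty.\tag{12}$$
Consequently $\mathcal H(\varepsilon,B,L_p)\ge\mathcal H_w(C\varepsilon)$, where $\mathcal H_w$ is the entropy in $\ell_p$ of the ellipsoid $\{(w_k\xi_k)\mid\sum\xi_k^2\le1\}$.

Put $a_N=w_NN^{-\rho}$ and $M(t)=\#\{N\mid\delta_N>t\}$. The unit ball of $\ell_p^k$ lies in the Euclidean ball of radius $k^\rho$. Comparing volumes in the first $k$ coordinates and using $k^k\le e^kk!$ gives $\mathcal H_w(\varepsilon)\ge\sum_{N\le k}\log(a_N/2\varepsilon)$. Together with Proposition 1, this shows that for some $C_0\ge2$,
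$$\mathcal H_w(\varepsilon)\ge\mathcal E(2\varepsilon,\{a_N\}),\qquad\mathcal H_w(\varepsilon)\ge\tfrac13M(C_0\varepsilon).\tag{13}$$

Next, for $N\le N'$ we have
$$\delta_N\le\frac{N'}N\max\{a_N,\delta_{N'}\}.\tag{14}$$
Indeed, the terms with $k\le N'$ in the definition of $\delta_N$ are at most $a_N(\log(eN'/N))^\rho$. For $k\ge N'$, use $\log(ek/N)\le(N'/N)\log(ek/N')$ and $\rho\le\frac12$.

Let $T\ge2$ be an integer, $t=C_0T^2\varepsilon$ and $M=M(t)$. We may assume that $M\ge1$. By (14) with $N'=M+1$, and then (13),
$$\mathcal E(t,\{\delta_N\})\le\mathcal E(t,\{a_N\})+\log\frac{(M+1)^M}{M!}\le\mathcal H_w(\varepsilon)+M.$$
By (14) with $N=M$ and $N'=TM$, either $a_M$ or $\delta_{TM}$ exceeds $C_0T\varepsilon$. Then (13) gives $\mathcal H_w(\varepsilon)\ge M\log T$ or $\mathcal H_w(\varepsilon)\ge TM/3$, respectively. In both cases
$$\mathcal E(C_0T^2\varepsilon,\{\delta_N\})\le\Big(1+\frac3{\log T}\Big)\mathcal H_w(\varepsilon).$$
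Taking $T$ large completes the proof. ∎

## 6 Lower bounds based on random frequencies

As in compressed sensing, random frequencies will separate many sparse signed measures. Duality turns these measures into separated functions. Let $\mathcal N(U,V)$ denote the least number of translates of $V$ that cover $U$.

**Proposition 2** (Artstein–Milman–Szarek [17])**.** *There are universal $c,C>0$ such that, for every symmetric convex body $\Gamma$ in a finite-dimensional Euclidean space with unit ball $B_2$ and every $\varepsilon>0$,*
$$\log\mathcal N(\Gamma,\varepsilon B_2)\le C\log\mathcal N(B_2,c\varepsilon\Gamma^\circ).$$

*Proof of Theorem 2(b).* *Step 1: the kernel.* Admissibility gives $\tau_k\le Ck^{-s/n}$. Let $R_k$ be the least power of $2$ with $R_k\ge D\tau_k^{-1/s}$. This sequence is non-decreasing. For a large constant $D$,
$$R_k^n\ge10^4k,\qquad\log(R_k^n/k)\ge cq_k.\tag{15}$$
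Choose $\omega_1,\omega_2,\dots$ successively, with $\omega_k$ uniform among the unused integer points of $[R_k,2R_k)^n$. Write $\operatorname{cas}=\cos+\sin$, and put
$$\phi_k(x)=\operatorname{cas}(2\pi\omega_k\cdot x),\qquad K(x,y)=\sum_k\lambda_k\phi_k(x)\phi_k(y).$$
The $\phi_k$ are bounded by $\sqrt2$. They are orthonormal because $\operatorname{cas}u\operatorname{cas}v=\cos(u-v)+\sin(u+v)$.

If $k_j$ is the first index with $R_k=2^j$ and $\sum\xi_k^2\le1$, then $\sum_{R_k=2^j}\sigma_k|\xi_k|\le\tau_{k_j}\le C2^{-js}$. So (11) holds, and $K$ is $(s,A_0)$-smooth for every outcome.

Call $N$ *regular* if $\sigma_{\lceil N/2\rceil}\le\hat\delta_N$. We will fix the frequencies so that each regular $N$ has a set $Y_N\subseteq B$ with
$$\log|Y_N|\ge cN,\qquad\|y\|_\infty\le\hat\delta_N,\qquad\|y-y'\|_\infty\ge c_0\hat\delta_N\tag{16}$$
for all distinct $y,y'\in Y_N$.

*Step 2: sparse signed measures.* Fix a regular $N$, and let $N_1=\lceil N/2\rceil$. Then
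$$\tau_{N_1}^2\le N\lambda_{N_1}+\tau_N^2\le(1+q_N)\tau_N^2,$$
which implies $q_{N_1}\ge q_N/2$. Put $R=R_{N_1}$, $G=\{0,\frac1R,\dots,\frac{R-1}R\}^n$ and $t=\lceil N/q_N\rceil\le N$. By (15) and the choice of $t$,
$$\log\frac{|G|}{4t}\ge cq_N,\qquad\frac{\tau_N^2}t\ge\frac{\hat\delta_N^2}2.$$

A random $t$-subset of $G$ meets a given one in more than $t/2$ points with probability at most $(4t/|G|)^{t/2}$. Greedy selection therefore gives $\lceil e^{c_1N}\rceil$ subsets $S$ of size $t$ whose pairwise symmetric differences have size at least $t$. We take $c_1\le1/32000$.

For each $S$, choose signs $\epsilon_{S,x}$ so that
$$P_S(\omega)=\sum_{x\in S}\epsilon_{S,x}\operatorname{cas}(2\pi\omega\cdot x)$$
has fourth moment at most $12t^2$ for uniform $\omega\in(\mathbb Z/R\mathbb Z)^n$. Such signs exist, since random signs satisfy this bound on average. The sets and signs do not depend on the $\omega_k$.

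The functions $\omega\mapsto\operatorname{cas}(2\pi\omega\cdot x)$, $x\in G$, are orthonormal on this group. For $S\ne S'$, the function $Z=(P_S-P_{S'})^2$ therefore has mean at least $t$, and its second moment is at most $192t^2$. By the Paley–Zygmund inequality, $Z\ge t/2$ on a fraction at least $1/768$ of the group.

*Step 3: fixing the frequencies.* For $k\ge N_1$, $R$ divides $R_k$, and at most a fraction $10^{-4}$ of the box for $\omega_k$ has been used. Hence $Z(\omega_k)\ge t/2$ has probability at least $p_0=10^{-3}$, conditionally on the earlier frequencies.

Put $\alpha_k=\min\{1,\lambda_k/\lambda_N\}$ and
$$\Sigma=\sum_{k\ge N_1}\alpha_k\ge\frac{\tau_N^2}{2\lambda_N}\ge\frac N2,\qquad X=\sum_{k\ge N_1}\alpha_k\mathbf 1\{Z(\omega_k)\ge t/2\}.$$
Successive conditioning and $1-e^{-\alpha_k}\ge\alpha_k/2$ give $\mathbb Ee^{-X}\le e^{-p_0\Sigma/2}$. So $X\ge p_0\Sigma/4$ outside an event of probability at most $e^{-p_0N/8}$, and then
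$$\sum_k\min\{\lambda_k,\lambda_N\}\,\big(P_S(\omega_k)-P_{S'}(\omega_k)\big)^2\ge c\,t\,\tau_N^2.\tag{17}$$
The probability that (17) fails for some pair is at most $4e^{-p_0N/16}$. For a large constant $N_0$, these bounds sum to less than $1$ over $N\ge N_0$. Fix frequencies for which (17) holds for all regular $N\ge N_0$ and all pairs.

*Step 4: proof of (16).* For such an $N$, consider
$$K_N(x,y)=\sum_k\min\{\lambda_k,\lambda_N\}\phi_k(x)\phi_k(y).$$
Its unit ball $B_N$ is contained in $B$, and $K_N(x,x)\le2\tau_N^2$. Let $\Gamma\subseteq\mathcal H_{K_N}$ be the convex hull of the vectors $\pm K_N(x,\cdot)$, $x\in G$. By (17), its elements $t^{-1}\sum_{x\in S}\epsilon_{S,x}K_N(x,\cdot)$ are $c\hat\delta_N$-separated.

In the span of $\Gamma$, the polar body $\Gamma^\circ$ is the unit ball of the norm $\max_{x\in G}|f(x)|$. By Proposition 2, $B_N$ contains at least $e^{c_2N}$ functions that are $c\hat\delta_N$-separated in $L_\infty$.

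Apply Lemma 4 to $K_N$ with $m$ a small multiple of $N$. It covers $B_N$ by at most $e^{c_2N/2}$ balls of radius $C\hat\delta_N$. One of these balls contains at least $e^{c_2N/2}$ of the separated functions. Subtract one of those functions from each of them and divide by a large constant. This gives (16).

For $N<N_0$, take $Y_N=\{f,-f\}$ with $f\in B$ and $\|f\|_\infty=\hat\delta_N$. Such an $f$ exists because $\hat\delta_N^2\le\sum_k\lambda_k\le\max_xK(x,x)$.

*Step 5: adding the scales.* Let $M(r)$ count the regular $N$ with $\hat\delta_N>r$. For the largest such $N$ put $Y(r)=(r/\hat\delta_N)Y_N$, and put $Y(r)=\{0\}$ if there is none. Then $Y(r)\subseteq B$ and $\log|Y(r)|\ge cM(r)$.

Let $T=1+4/c_0$. By convexity, $B$ contains all sums
$$\sum_{j\ge0}2^{-j-1}y_j,\qquad y_j\in Y\big((2T)^j\varepsilon\big).$$
If two choices differ last at index $j$, the distance between their sums is at least
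$$\tfrac12c_0T^j\varepsilon-\sum_{i<j}T^i\varepsilon\ge\tfrac14c_0\varepsilon.$$
Hence
$$\mathcal H(c_0\varepsilon/9,B,L_\infty)\ge c\sum_{j\ge0}M\big((2T)^j\varepsilon\big)\ge c\sum_{N\text{ regular}}\log_+\frac{\hat\delta_N}\varepsilon.$$
The other indices have $\hat\delta_N<\sigma_{\lceil N/2\rceil}$. By (1), they contribute at most $2\mathcal E(\varepsilon,\{\sigma_N\})\le2\mathcal H(\varepsilon,B,L_\infty)$ to $\mathcal E(\varepsilon,\{\hat\delta_N\})$. The theorem follows. ∎

## Appendix A Growth rates for power and exponential spectra

*Proof of Corollary 1.* Each spectrum becomes admissible after scaling, so the extremal kernels of both theorems are available.

**Part 1.** The case $p=2$ follows from (1). For $p>2$ we have $\delta_N\asymp N^{-\beta_p}$, and Theorem 1 with (2) gives the bound and its sharpness.

Let $1\le p<2$, and let $N\ge1$ be an integer with $\mathcal H(\varepsilon,B,L_p)\le N$. By the case $p=\infty$, we also have $\mathcal H(CN^{-\beta_\infty},B,L_\infty)\le N$. Intersect the two coverings and use $\|f\|_2\le\|f\|_p^{p/2}\|f\|_\infty^{1-p/2}$. This gives
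$$\mathcal H(\varepsilon',B,L_2)\le2N,\qquad\varepsilon'=C\varepsilon^{p/2}N^{-(1-p/2)\beta_\infty}.$$
By (1), $\varepsilon'\ge\sigma_{2N}/e$. Since $\gamma=\frac p2\beta_p+(1-\frac p2)\beta_\infty$, we conclude that $N\gg\varepsilon^{-1/\beta_p}$.

For sharpness, take the kernel of Section 5. The conjugate exponent $p'$ satisfies $\theta_p+\theta_{p'}=2$. The dual of (12) for $p'$ therefore reads $\|\sum_k\sigma_k\xi_k\phi_k\|_p\le C\|(w_k\xi_k)\|_{\ell_p}$. By Hölder's inequality, $B^{(N)}$ lies in an $L_p$-ball of radius
$$C\Big(\sum_{k\ge N}w_k^{1/|\rho|}\Big)^{|\rho|}\ll N^{-\beta_p}.$$
Lemma 1 gives $\mathcal H(\varepsilon,B,L_p)\ll\varepsilon^{-1/\beta_p}$.

**Part 2.** Here $\tau_N\asymp N^{1/2-\gamma}$ and $q_N\asymp\log N$, so $\hat\delta_N\asymp N^{-\gamma}\sqrt{\log N}$. Apply Theorem 2 and (2).

**Part 3.** If $\log(1/d_N)\sim\gamma'N^r$, then (2) gives
$$\mathcal E(\varepsilon,\{d_N\})\sim\frac r{r+1}(\gamma')^{-1/r}\Big(\log\frac1\varepsilon\Big)^{1+1/r}.$$
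This is unaffected by a constant factor in $\varepsilon$. Since $w_NN^{-\rho}\le\delta_N\le w_N$, it applies to $\{\delta_N\}$ with $\gamma'=\theta_p\gamma$. Apply Theorem 1 and let $\eta\to0$. ∎
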